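# Tukey's $g$-and-$h$ Distribution Is Infinitely Divisible When Its Tail Weight Dominates Its Skewness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tukey's $g$-and-$h$ distribution is a common substitute for the Student, stable and log-normal distributions. These three are infinitely divisible, but whether the substitute is seems not to have been asked. We prove that it is an extended generalized gamma convolution, hence self-decomposable and infinitely divisible, whenever $h>0$ and $|g|\le c\sqrt h/(1+h)$ for an absolute constant $c>0$. The same holds for the generalized $g$-and-$h$ distribution. For that family the order $\sqrt h$ is sharp as $h\to0$, because infinite divisibility forces $\min(|g|,1)\le C\sqrt h$. The main tool is a general criterion: $X\exp(X^2/2)$ is an extended generalized gamma convolution if the density of $X$ is strongly log-concave on a complex strip. The criterion also gives a variant of Tukey's family that is self-decomposable for all parameter values and has an explicit likelihood. For Tukey's original family, the case of strong skewness is left open.

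**Some key words:** Generalized gamma convolution; Lévy process; Pick function; Self-decomposability; Tukey's $g$-and-$h$ distribution.

**Short title:** Infinite divisibility of Tukey's distribution

## 1 Introduction

Skewed and heavy-tailed observations are often totals, such as a year's losses or a month's return. A distribution can describe such totals at every time scale, with independent and stationary increments, only if it is infinitely divisible. A popular model for these data was proposed by Tukey (1977). Up to location and scale, which play no role here, it is the distribution of
$$
Y=Z\,G(gZ)\exp(hZ^2/2),\qquad Z\sim N(0,1),\quad g\in\mathbb R,\quad h\ge0, \tag{1}
$$
with $G(x)=(e^x-1)/x$. The generalized $g$-and-$h$ distribution studied by Rayner & MacGillivray (2002) uses instead $G(x)=1+\lambda\tanh(x/2)$ with $0<\lambda<1$, usually $\lambda=0.8$.

Xu & Genton (2015) developed likelihood inference for Tukey's family. They illustrated how closely it imitates the Cauchy and Student distributions, and suggested it as a replacement for stable laws in autoregressive models. Stable laws can be split into any number of independent and identically distributed summands. They are also stationary laws of linear autoregressions with any coefficient in $(0,1)$. This raises the question of whether the replacement has these two properties.

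For $h=0$ the answer is yes, by the theorem of Thorin (1977) on the log-normal distribution. We know of no result for $h>0$. The symmetric case $g=0$ can be deduced from a theorem of Bondesson (2015), as we show in Lemma A.4, but that argument uses symmetry in an essential way. For $g\neq0$ the variable takes both signs, is asymmetric, and has neither an explicit density nor an explicit characteristic function.

In this paper, we show that the answer is yes on a two-dimensional region of shapes, which has the form $g^2\le c^2h$ near the normal distribution. The result holds for a whole class of skewing functions $G$. For the generalized family we prove a converse of the same order, so that it changes from self-decomposable to not infinitely divisible when $g^2$ is of the order of $h$.

The rest of the paper is organized as follows. Section 2 reviews earlier methods and gives a representation of $Y$ that moves the skewness from the transformation to its input. The main theorems are stated in Section 3, and their consequences for modelling in Section 4. Section 5 concludes, and the proofs are in the Appendix.

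## 2 Thorin's Class and Tukey's Transformation

### 2.1 Existing approaches

Thorin's class $\mathcal T$, also called the class of extended generalized gamma convolutions, consists of the laws whose characteristic function is
$$
\exp\left[ib\tau-\frac{b_1\tau^2}{2}+\int\left\{\log\frac{t}{t-i\tau}-\frac{i\tau t}{1+t^2}\right\}U(dt)\right],\qquad \tau\in\mathbb R. \tag{2}
$$
Here $b\in\mathbb R$ and $b_1\ge0$, and the Thorin measure $U$ on $\mathbb R\setminus\{0\}$ integrates $(1+t^2)^{-1}$ and $|\log|t||\,1_{\{|t|<1\}}$. The class is closed under affine maps and weak limits, and its members are self-decomposable (Thorin, 1978; Bondesson, 1992, Chapter 7). If $U$ has density $u$, then the Lévy measure has density
$$
\nu(x)=|x|^{-1}\int_0^\infty e^{-|x|t}\,u(t\operatorname{sign}x)\,dt. \tag{3}
$$
The members of $\mathcal T$ on $[0,\infty)$ are the generalized gamma convolutions (GGC).

For positive variables, the standard sufficient condition is hyperbolic complete monotonicity of the density (Bondesson, 1992, Chapter 5). Symmetric laws are usually handled as normal variance mixtures. For skewed laws on the whole line, the closest work is that of Kloster (2026). He characterized $\mathcal T$, proved that it is closed under multiplication by independent variables with hyperbolically completely monotone densities, and deduced that the Johnson $S_U$ and Pearson IV laws belong to it. His argument represents these laws through exponential functionals of Brownian motion. We know of no such representation for (1).

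Our proof follows the plan of Thorin and Bondesson. One writes a Wronskian of the moment generating function as an integral over pairs of points, proves that it is nonnegative, and excludes zeros by a deformation. The new steps are a two-sided form of this computation for Tukey's transformation (Lemmas A.2 and A.3) and the following representation.

### 2.2 A second representation of $Y$

Write
$$
T(z)=z\exp(z^2/2),\qquad \eta=e^{-1/2},\qquad S_r=\{z\in\mathbb C:|\operatorname{Im}z|<r\}.
$$
The only critical points of $T$ are $\pm i$, and $T(\pm i)=\pm i\eta$. For $h>0$, equation (1) becomes
$$
Y=h^{-1/2}\,T(\sqrt hZ)\,e^{\psi(\sqrt hZ)},\qquad \psi(z)=\log G(gz/\sqrt h). \tag{4}
$$
The skewing factor $e^\psi$ may be unbounded. It can nevertheless be absorbed into the argument of $T$, provided that the critical values are first matched by an affine map.

**Proposition 1.** *There are absolute constants $\delta_0,C_0>0$ with the following property. Let $\psi$ be holomorphic on $S_6$ and real on $\mathbb R$, with $\psi(0)=0$ and $|\psi'|\le\delta\le\delta_0$. Then there are real numbers $x_0,\beta$ with $|x_0|+|\beta-1|\le C_0\delta$, and a function $\chi$ holomorphic on $S_4$ and real on $\mathbb R$, such that on $S_4$*
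$$
T\{\chi(\zeta)\}e^{\psi\{\chi(\zeta)\}}=x_0+\beta T(\zeta),\qquad |\chi(\zeta)-\zeta|\le C_0\delta,\qquad |\chi'(\zeta)-1|\le\frac{C_0\delta}{1+|\zeta|}.
$$

Thus $Y$ is an affine function of $T(X)$, where $X=\chi^{-1}(\sqrt hZ)$ is skewed but close to normal in a strong analytic sense.

## 3 Infinite Divisibility

### 3.1 A criterion for $T(X)$

We use the following form of strong log-concavity.

*Condition 1*: $X$ has density $q=e^{-V}$, where $V$ is holomorphic on $S_3$ and real on $\mathbb R$, $V''$ is bounded on $S_3$, and $\operatorname{Re}V''\ge m>0$ on $S_3$.

**Theorem 1.** *Under Condition 1, the law of $X\exp(X^2/2)$ belongs to $\mathcal T$. It has no Gaussian component, and its Thorin measure has a density $u$ with $u(t)\to\eta/\pi$ as $|t|\to\infty$.*

Condition 1 does not restrict the linear part of $V$. In particular, it holds for every normal distribution, whatever its mean.

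### 3.2 The $g$-and-$h$ families

*Condition 2*: $G$ is holomorphic and has no zeros on some strip $S_\varrho$, is real on $\mathbb R$, and satisfies $G(0)=1$ and $|G'/G|\le B$ on $S_\varrho$.

Tukey's function $(e^x-1)/x$ and the function $1+\lambda\tanh(x/2)$ both satisfy Condition 2 with $\varrho=\pi/2$. Indeed, neither has a zero or pole in $S_\pi$, and their logarithmic derivatives have finite limits at both ends of the strip.

**Theorem 2.** *Under Condition 2, there is a constant $c=c(\varrho,B)>0$ such that the law of $Y$ in (1) belongs to $\mathcal T$ whenever*
$$
h>0\qquad\text{and}\qquad |g|\le c\,\frac{\sqrt h}{1+h}. \tag{5}
$$
*In this region $Y$ has no Gaussian component, and its Lévy density satisfies $\nu(x)\sim\beta/(\pi\sqrt{eh}\,x^2)$ as $x\to0$, where $\beta=1+O(|g|/\sqrt h)$.*

For $0<h\le1$, which covers all shapes with a finite mean, (5) holds as soon as $|g|\le c\sqrt h/2$. The next result shows that the order $\sqrt h$ cannot be improved under Condition 2, even if only infinite divisibility is required.

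**Theorem 3.** *Let $G(x)=1+\lambda\tanh(x/2)$ with $0<\lambda<1$. There is a constant $C=C(\lambda)$ such that, if $h>0$ and $Y$ in (1) is infinitely divisible, then $\min(|g|,1)\le C\sqrt h$.*

For small $h$, the generalized $g$-and-$h$ distribution is therefore self-decomposable when $|g|\le c\sqrt h/2$ and not infinitely divisible when $|g|>C\sqrt h$. The failure occurs although both tails are of Pareto type.

## 4 Consequences for Modelling

**Corollary 1.** *Under the assumptions of Theorem 2, the following hold.*

1. *There is a Lévy process whose value at time one has the law of $Y$. Its paths have infinite variation.*
2. *For every $\rho\in(0,1)$ there is a stationary process $Y_k=\rho Y_{k-1}+\varepsilon_k$, with independent and identically distributed innovations, whose marginal law is that of $Y$. There is also a stationary Lévy-driven Ornstein–Uhlenbeck process with this marginal law.*
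3. *For every $n\ge0$, the $n$th derivative of the density of $Y$ changes sign exactly $n$ times.*

Part 1 follows from the form of $\nu$ near zero, and part 2 from self-decomposability (Sato, 1999, Sections 15, 17 and 21). Part 3 holds for every smooth density in $\mathcal T$ (Kwaśnicki, 2020, Corollary 1.2).

If self-decomposability is needed at every level of skewness, Theorem 1 suggests a change in the transformation. For $h\ge0$ and $(g,h)\ne(0,0)$, let
$$
\tilde\tau_{g,h}(z)=\frac{(g+hz)\exp(gz+hz^2/2)-g}{g^2+h}.
$$
This function equals $z\exp(hz^2/2)$ when $g=0$ and $(e^{gz}-1)/g$ when $h=0$, so it agrees with Tukey's transformation on both axes.

**Corollary 2.** *The law of $\tilde\tau_{g,h}(Z)$ belongs to $\mathcal T$ for all these $g$ and $h$.*

Indeed, for $h>0$,
$$
(g^2+h)\,\tilde\tau_{g,h}(z)+g=\sqrt h\,e^{-g^2/(2h)}\,T(\sqrt hz+g/\sqrt h),
$$
so Theorem 1 applies. The case $h=0$, which is Thorin's theorem, follows as a weak limit. Moreover, $T^{-1}(y)=\operatorname{sign}(y)\sqrt{W(y^2)}$ with $W$ the Lambert function (Goerg, 2015). The likelihood of this family is therefore explicit in terms of $W$.

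## 5 Conclusion

We have shown that Tukey's $g$-and-$h$ laws belong to Thorin's class when the skewness is small relative to $\sqrt h$. For the generalized family, this determines the boundary of infinite divisibility up to a constant factor as $h\to0$.

Two things are not achieved. First, we have not computed the constant $c$, so Theorem 2 does not certify any particular fitted pair with $g\ne0$. Second, Theorem 3 does not apply to Tukey's own unbounded skewing function. For that family, membership of $\mathcal T$ is now known on the region (5) and on the axis $h=0$. We conjecture that it holds for all $g$ and $h$, but the present proof does not show this.

## Appendix: Technical Proofs

Let $\mathbb H$ be the open upper half-plane. A Pick function is a holomorphic function on $\mathbb H$ with nonnegative imaginary part. We use the Nevanlinna representation of such functions and Bernstein's theorem (Schilling et al., 2012).

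In Lemmas A.1 and A.3, $X$ satisfies Condition 1, $f$ is the density of $T(X)$, and $\epsilon=\min(m,1)/4$. Since $V''$ is bounded, we have $|q(x+iv)|\le Cq(x)\le C\exp(-mx^2/2+C|x|)$ on $S_3$. Hence
$$
|q(z)|\le C\{1+|T(z)|\}^{-2\epsilon},\qquad z\in S_3. \tag{A.1}
$$
Also $T'(z)=(z+1/z)T(z)$, so $|T'|\ge|T|$ for large $|z|$. For $z=x+iv\in\mathbb H$, put $\theta(z)=\arg z+xv$, which is a continuous argument of $T(z)$.

**Lemma A.1.** *There is a function $M$, holomorphic on the sector $-\pi/4<\arg s<5\pi/4$, such that $M(it)=E\,e^{itT(X)}$ for $t>0$. Uniformly in this sector,*
$$
M(s)=1+O(|s|^\epsilon)\quad(s\to0),\qquad 
M(s)=q(i)\Big(\frac{\pi}{-i\eta s}\Big)^{1/2}e^{i\eta s}\{1+O(|s|^{-1/2})\}\quad(s\to\infty).
$$
*Consequently, on $\overline{\mathbb H}$, $M'(s)=O(|s|^{\epsilon-1})$ as $s\to0$, and $M'(s)/M(s)\to i\eta$ as $s\to\infty$.*

*Proof.* Let $D=\{z\in\mathbb H:0<\theta(z)<\pi\}$. We have $\theta(iv)=\pi/2$, $\theta(-\bar z)=\pi-\theta(z)$ and $\partial_x\theta=v(1-|z|^{-2})$. Each horizontal section of $D$ is therefore an interval centred on the imaginary axis, and $D$ is simply connected.

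On $D$ we have $|x|v<\pi$. Since $|T|=|z|e^{(x^2-v^2)/2}$, the only limit points of $T(z)$ as $z\to\infty$ in $D$ are $0$ and $\infty$. As $T$ is real on $\partial D$, the map $T:D\to\mathbb H$ is proper. Its only critical point is $i$, which is simple, so its degree is two by the Riemann–Hurwitz formula.

It follows that $\sigma=\{(T-i\eta)/i\}^{1/2}$, with $\sigma'(i)=\sqrt\eta$, maps $D$ conformally onto $\{\operatorname{Re}\sigma^2>-\eta\}$. Let $\mathcal Z$ be the inverse map, and let $\Sigma=\{\operatorname{Re}\sigma^2\ge0\}$. On $\mathcal Z(\Sigma)$ we have $|T|\ge\eta$. At points of $D$ with $v\ge3$ we have $|x|<\pi/3$, and so $|T|<\eta$. Thus $\mathcal Z(\Sigma)\subset S_3$, and the function
$$
F(\sigma)=q\{\mathcal Z(\sigma)\}\,\mathcal Z'(\sigma)
$$
is holomorphic near $\Sigma$. We have $F(0)=q(i)/\sqrt\eta$. From $\mathcal Z'=2i\sigma/T'(\mathcal Z)$ and (A.1), we get $|F(\sigma)|\le C(1+|\sigma|)^{-1-4\epsilon}$ on $\Sigma$.

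For $s$ in the sector, choose $|\varphi|\le\pi/4$ with $|\arg s+2\varphi-\pi/2|\le\pi/4$, and define
$$
M(s)=e^{i\eta s}\int_{e^{i\varphi}\mathbb R}e^{is\sigma^2}F(\sigma)\,d\sigma. \tag{A.2}
$$
On this line $\operatorname{Re}(is\sigma^2)\le-|s||\sigma|^2/\sqrt2$. By Cauchy's theorem the value does not depend on the choice of $\varphi$, and $M$ is holomorphic.

For $s=it$ take $\varphi=0$. Then (A.2) is the integral of $e^{itT}q$ along the curve $\mathcal Z(\mathbb R)$. This curve meets the imaginary axis only at $i$, because $T(iv)\in i(0,\eta]$, and so it runs from $\operatorname{Re}z=-\infty$ to $\operatorname{Re}z=+\infty$. The vertical segments joining it to the real axis lie in $D$, because $\theta$ is monotone along them. There $|e^{itT}|\le1$, so we may move the curve to $\mathbb R$. This gives $M(it)=Ee^{itT(X)}$. In the same way, $F$ has integral one along each of the lines.

The expansion at zero now follows from $|e^{is\sigma^2}-1|\le2|s\sigma^2|^\epsilon$. The expansion at infinity follows from $|F(\sigma)-F(0)|\le C|\sigma|$ on $\Sigma$. Cauchy's estimates give the statements about $M'$. $\square$

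We next study $T$ at pairs of points $a\pm b$. For $a>0$ and $p=b^2$, define the entire functions of $p$
$$
w_a(p)=\frac{T(a+b)+T(a-b)}2,\qquad N_a(p)=\frac{T(a+b)-T(a-b)}{2b}.
$$

**Lemma A.2.** *For each $a>0$, the largest real zero $-\alpha_1$ of $w_a$ lies in $[-1,0)$. The functions $w_a'$ and $N_a$ are positive on $(-\alpha_1,\infty)$, and $w_a$ maps this interval onto $(0,\infty)$. Let $P_a$ be the inverse map. Under Condition 1, the function*
$$
\Phi_a(y)=q(a+b)\,q(a-b)\,\frac{N_a(p)}{w_a'(p)},\qquad p=b^2=P_a(y),
$$
*is completely monotone in $y>0$.*

*Proof.* Put $E(p)=e^{(a^2+p)/2}\sinh(ab)/b$ and
$$
K(p)=b\coth(ab)=\frac1a+\frac2a\sum_{k\ge1}\frac{p}{p+k^2\pi^2/a^2}.
$$
Direct calculation gives
$$
w_a=E\,(aK+p),\qquad N_a=E\,(K+a),\qquad 2w_a'=E\,(2aK+p+1+a^2). \tag{A.3}
$$

*Step 1: zeros.* Each of the three brackets in (A.3) maps $\mathbb H$ into $\mathbb H$, and its poles cancel the zeros of $E$. Each bracket increases from $-\infty$ to $\infty$ on $I_1=(-\pi^2/a^2,\infty)$, and on $I_k=(-k^2\pi^2/a^2,-(k-1)^2\pi^2/a^2)$ for $k\ge2$. Hence $w_a$, $N_a$ and $w_a'$ have only real simple zeros, one in each $I_k$. Call them $-\alpha_k$, $-\nu_k$ and $-\mu_k$, respectively.

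Since $aK(0)=1$, we have $0<\alpha_1=aK(-\alpha_1)\le1$. At $p=-\alpha_1$ the third bracket equals $1+a^2+\alpha_1>0$, so $\mu_1>\alpha_1$.

At $p=-\nu_k$ we have $K=-a<0$, which forces $\nu_k>\pi^2/(4a^2)$. The third bracket there equals $1-a^2-\nu_k<1-\pi<0$. Hence $\mu_k<\nu_k$ for every $k$.

After removing the factor $e^{p/2}$, the functions in (A.3) have order $1/2$. Hadamard's theorem gives
$$
\ell(p):=\log w_a(p)=\log w_a(0)+\frac p2+\sum_k\log\Big(1+\frac p{\alpha_k}\Big),\qquad
\log\frac{w_a'(p)}{N_a(p)}=\text{const}+\sum_k\log\frac{p+\mu_k}{p+\nu_k}+\text{const}_k,
$$
where the real constants $\text{const}_k=\log(\nu_k/\mu_k)$ are included in the sum. Because $\mu_k<\nu_k$, the second function is a Pick function. It is real and holomorphic across $(-\alpha_1,\infty)$.

*Step 2: the inverse.* We have $\operatorname{Im}\ell>0$ and $\operatorname{Im}\ell'<0$ on $\mathbb H$. The second inequality makes $\ell$ injective on the convex set $\mathbb H$. Let $\Omega=\{p\in\mathbb H:\operatorname{Im}\ell(p)<\pi\}$. Since $\alpha_1\le1$, every $p\in\Omega$ satisfies
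$$
\operatorname{Im}p/2+\arg(p+1)<\pi.
$$
If $\operatorname{Re}p\le-3$, then $\arg(p+1)>\pi-\operatorname{Im}p/2$, which is excluded. Therefore
$$
\Omega\subset\{\operatorname{Re}p>-3,\ 0<\operatorname{Im}p<2\pi\}.
$$
In particular, $(\operatorname{Im}\sqrt p)^2=(|p|-\operatorname{Re}p)/2<5$ on $\Omega$, so $a\pm b\in S_3$.

As $p\to\infty$ in $\Omega$, we have $\operatorname{Re}\ell\to\infty$. At a finite boundary point of $\Omega$, either $\operatorname{Im}\ell$ tends to $0$ or $\pi$, or $\operatorname{Re}\ell\to-\infty$. So $\ell$ is a proper injective map of $\Omega$ to the strip $0<\operatorname{Im}\ell<\pi$, and it is onto. Thus $P_a(y)=\ell^{-1}(\log y)$ extends holomorphically to $\mathbb C\setminus(-\infty,0]$ and maps $\mathbb H$ into $\Omega$.

*Step 3: the weight.* The function $V(a+b)+V(a-b)$ is even in $b$, hence holomorphic in $p$. For $p\in\Omega$, write $b=x+iv$ with $x,v>0$. Then
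$$
\operatorname{Im}\{V(a+b)+V(a-b)\}=\int_{a-x}^{a+x}\int_0^v\operatorname{Re}V''(t+ir)\,dr\,dt>0.
$$
Combining the three steps, $\Psi=-\log\Phi_a$ is a Pick function that is real and holomorphic across $(0,\infty)$. By the Nevanlinna representation, $\Psi'(y)=b_1+\int_{[0,\infty)}(y+t)^{-2}\rho(dt)$ with $b_1\ge0$ and $\rho\ge0$. So $\Psi'$ is completely monotone, and therefore so is $e^{-\Psi}$. $\square$

**Lemma A.3.** *The function $Q(s)=\operatorname{Im}\{M'(s)\overline{M(s)}\}$ is nonnegative for all real $s\ne0$.*

*Proof.* Replacing $X$ by $-X$ preserves Condition 1 and replaces $Q(s)$ by $Q(-s)$. It is enough to treat $s>0$. We show that, for all large $y$,
$$
\frac1\pi\int_0^\infty e^{-2ys}Q(s)\,ds=\int_{\mathbb R}f(y+\sqrt\Delta)f(y-\sqrt\Delta)\,d\Delta=\int_0^\infty\Phi_a(y)\,da. \tag{A.4}
$$
By Lemma A.2, the right side is then completely monotone on a half-line. Bernstein's theorem, uniqueness of Laplace transforms and continuity of $Q$ give $Q\ge0$.

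*Step 1: continuation of $f$.* It is classical that $p\mapsto p+\log p$ maps $\mathbb C\setminus(-\infty,0]$ conformally onto the plane minus the half-lines $\{t\pm i\pi:t\le-1\}$. So for $|\zeta|>1$ and $|\arg\zeta|<\pi$, the equation $z^2+\log z^2=2\log\zeta$ has a unique solution $z(\zeta)$ with positive real part. This solution is holomorphic and satisfies $T\{z(\zeta)\}=\zeta$. Also $z(\zeta)^2=2\log\zeta+O(\log\log|\zeta|)$, so $\operatorname{Im}z(\zeta)\to0$ as $\zeta\to\infty$.

For large $y$, the density $f=q(z)/T'(z)$ therefore extends holomorphically to the sector $y+\{|\arg x|\le3\pi/4\}$. By (A.1), we have $|f(\zeta)|\le C(1+|\zeta|)^{-1-\epsilon}$ both there and on $\mathbb R$.

*Step 2: the first equality.* Let $L$ be the ray $e^{3\pi i/4}[0,\infty)$, and put $J(s)=e^{-ys}M(s)$. Then
$$
J(s)=\int_0^\infty e^{-sx}f(y-x)\,dx+\int_Le^{sx}f(y+x)\,dx. \tag{A.5}
$$
This holds on the positive imaginary axis by rotation of the contour. Both sides are holomorphic in the open first quadrant and continuous up to its sides, so it holds for $s>0$ too.

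For $s>0$, write $J=J_1+iJ_2$. Then $2iJ_2(s)$ is the integral of $e^{sx}f(y+x)$ inwards along $\bar L$ and outwards along $L$. Fubini's theorem and Cauchy's formula give
$$
\int_0^\infty e^{-s\xi}J_2(s)\,ds=\pi f(y+\xi),\qquad\operatorname{Re}\xi>0. \tag{A.6}
$$
By Lemma A.1, $J_2(s)=O(s^\epsilon)$ and $J'(s)=O(s^{\epsilon-1})$ at zero, and $J$ and $J'$ decay exponentially at infinity. Integration by parts yields
$$
\int_0^\infty e^{-2ys}Q\,ds=\int_0^\infty(J_2'J_1-J_1'J_2)\,ds=-2\operatorname{Re}\int_0^\infty J'J_2\,ds.
$$
Differentiate (A.5). The two resulting integrals are $O(s^{\epsilon-1})$ even after taking absolute values of the integrands. We may therefore integrate in $s$ first and apply (A.6), which gives
$$
\int_0^\infty J'J_2\,ds=-\pi\int_0^\infty xf(y-x)f(y+x)\,dx+\pi\int_Lxf(y+x)f(y-x)\,dx.
$$
Rotating $L$ to the positive imaginary axis turns the last term into $-\pi\int_0^\infty\tau|f(y+i\tau)|^2d\tau$. The substitutions $\Delta=x^2$ and $\Delta=-\tau^2$ give the first equality in (A.4).

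*Step 3: the second equality.* Fix $y$. For $a>0$, put
$$
p=P_a(y),\qquad z_\pm=a\pm\sqrt p,\qquad \Delta=pN_a(p)^2,
$$
so that $T(z_\pm)=y\pm\sqrt\Delta$. We claim that
$$
f(y+\sqrt\Delta)f(y-\sqrt\Delta)=\frac{q(z_+)q(z_-)}{T'(z_+)T'(z_-)}.
$$
This is clear if $p\ge0$. If $p=-v^2<0$, then $\operatorname{Re}T(a+ir)=w_a(-r^2)>0$ for $0\le r\le v$. Hence $0<\theta(z_+)<\pi/2$, and $z_\pm$ lie on the branch of Step 1. This proves the claim.

Regard $w=w_a(p)$ and $\Delta=pN_a(p)^2$ as functions of $(a,p)$. The chain rule gives
$$
\partial_aw\,\partial_p\Delta-\partial_pw\,\partial_a\Delta=N_a(p)\,T'(z_+)T'(z_-).
$$
Along the curve $p=P_a(y)$, therefore,
$$
\frac{d\Delta}{da}=-\frac{N_a(p)\,T'(z_+)T'(z_-)}{w_a'(p)}<0.
$$
As $a\to0$, $w_a\to0$ locally uniformly, while $p\ge-1$. So $p\to\infty$ and $\Delta\to\infty$. As $a\to\infty$, we have $w_a(0)=T(a)>y$, so $-1\le p<0$. Then $|T(z_+)|\to\infty$ and $\Delta\to-\infty$. Changing variables from $\Delta$ to $a$ proves (A.4). $\square$

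The deformation in the proof of Theorem 1 starts from the following case.

**Lemma A.4.** *If $X=Z$, then $M$ has no zeros in $\mathbb H$ and $M'/M$ is a Pick function.*

*Proof.* We use Theorem 3 of Bondesson (2015): if $A$ is GGC with left extremity zero, then $e^A-1$ is GGC.

Let $A_n$ be the GGC without drift whose Thorin measure is a unit mass at $1/2$ plus Lebesgue measure on $[1/2,n]$. Put $R_n=A_n-1-\log(2n)$. For $r<1/2$,
$$
\frac{d}{dr}\log Ee^{rR_n}=\frac1{1/2-r}-1+\int_{1/2}^n\Big(\frac1{t-r}-\frac1t\Big)dt\ \longrightarrow\ \frac{1+2r}{1-2r}-\log(1-2r).
$$
So $R_n$ converges in law to a variable $R$ with $Ee^{rR}=(1-2r)^{-r-1/2}$. Each $e^{R_n}$ is GGC, and hence so is $e^R$. Let $b_1$ and $U$ be its drift and Thorin measure.

For $|r|<1$, we have $E|T(Z)|^r=(1-r)^{-(r+1)/2}E|Z|^r$. By symmetry, $T(Z)$ has the law of $Ze^{R/2}$ with $R$ independent of $Z$. Consequently, on $\mathbb H$,
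$$
M(s)=\exp\Big\{\frac{b_1s^2}2-\int\log\Big(1-\frac{s^2}{2t}\Big)U(dt)\Big\},\qquad
\frac{M'(s)}{M(s)}=b_1s+\int\Big(\frac1{\sqrt{2t}-s}-\frac1{\sqrt{2t}+s}\Big)U(dt).
$$
The second expression is a Pick function. $\square$

*Proof of Theorem 1.* For $0\le t\le1$, let $q_t$ be the density proportional to $\exp\{-(1-t)z^2/2-tV(z)\}$. These densities satisfy Condition 1 with common constants. By (A.2), the corresponding functions $M_t(s)$ are jointly continuous in $(t,s)$, and the estimates of Lemma A.1 are uniform in $t$. In particular, there is $r>0$ such that no $M_t$ vanishes at a point of $\overline{\mathbb H}\setminus\{0\}$ with $|s|\le r$ or $|s|\ge1/r$.

Let $I$ be the set of $t$ for which $M_t$ has no zeros in $\mathbb H$ and $M_t'/M_t$ is a Pick function. It contains $0$ by Lemma A.4, and it is closed by Hurwitz's theorem.

To see that $I$ is open, let $t_0\in I$. We have
$$
\partial_v\log|M_{t_0}(x+iv)|=-\operatorname{Im}(M_{t_0}'/M_{t_0})(x+iv)\le0.
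$$
Hence $|M_{t_0}(x)|\ge|M_{t_0}(x+i)|>0$ for real $x\ne0$. By compactness, $M_t$ has no zeros in $\overline{\mathbb H}\setminus\{0\}$ for all $t$ near $t_0$.

For such $t$, the function $H=\operatorname{Im}(M_t'/M_t)$ is harmonic on $\mathbb H$. It is nonnegative on $\mathbb R\setminus\{0\}$ by Lemma A.3. By Lemma A.1, it tends to $\eta$ at infinity and is $O(|s|^{\epsilon-1})$ at zero. Apply the minimum principle to $H+\delta\operatorname{Re}\{(-is)^{\epsilon/2-1}\}$, which tends to $+\infty$ at zero, and let $\delta\downarrow0$. This gives $H\ge0$, so $t\in I$. Hence $I=[0,1]$.

At $t=1$, the Nevanlinna representation reads
$$
\frac{M'(s)}{M(s)}=b+\int\Big(\frac1{x-s}-\frac x{1+x^2}\Big)u(x)\,dx,\qquad u(x)=\frac1\pi\operatorname{Im}\frac{M'(x)}{M(x)}.
$$
There is no linear term, because $M'/M$ is bounded at infinity. There is no atom at zero, because $sM'(s)/M(s)\to0$ as $s\to0$. Moreover, $u(x)=O(|x|^{\epsilon-1})$ at zero and $u(x)\to\eta/\pi$ at infinity, so $u(x)dx$ is a Thorin measure. Integrating from $0$ to $i\tau$ gives (2) with $b_1=0$. $\square$

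*Proof of Proposition 1.* All implied constants are absolute, and $\delta$ is taken sufficiently small. Put $T_\psi=Te^\psi$. Then
$$
T_\psi'=e^{z^2/2+\psi}(1+z^2+z\psi').
$$
By Rouché's theorem, $T_\psi$ has a simple critical point $z_*=i+O(\delta)$. Define real numbers $x_0$ and $\beta$ by $T_\psi(z_*)=x_0+i\beta\eta$. Then $x_0=O(\delta)$ and $\beta=1+O(\delta)$.

The function $\tilde T=(T_\psi-x_0)/\beta$ equals $T+O(\delta)$ on fixed bounded subsets of $S_6$, and it has the critical value $i\eta$ at $z_*$. We solve $\tilde T(\chi)=T(\zeta)$, with $\chi=\zeta+O(\delta)$, on three overlapping parts of $S_5$.

*Near $\pm i$.* On a small fixed disc about $i$, write
$$
T-i\eta=(z-i)^2k(z),\qquad \tilde T-i\eta=(z-z_*)^2\tilde k(z),
$$
where $k$ has no zeros. We have $\tilde k=k+O(\delta)$ on the boundary circle, and hence inside. So $\tilde\sigma=(z-z_*)\tilde k^{1/2}$ is within $O(\delta)$ of $\sigma=(z-i)k^{1/2}$, which is univalent near $i$. On a smaller fixed disc, $\chi=\tilde\sigma^{-1}\circ\sigma$ is holomorphic, solves the equation and equals $\zeta+O(\delta)$. Near $-i$, use complex conjugation.

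*For $|\zeta|\ge R$, with $R$ a large constant.* Put $\chi=\zeta+d$. It suffices to solve
$$
\zeta d+\{d^2/2+\log(1+d/\zeta)\}+\big[\psi(\zeta+d)-\log\{\beta+x_0/T(\zeta)\}\big]=0.
$$
For $|d|\le1/2$, the second term has modulus at most $|\zeta d|/2$, and the third is $O(\delta|\zeta|)$. By Rouché's theorem there is exactly one solution in this disc. It is holomorphic in $\zeta$ and satisfies $d=O(\delta)$.

*On the rest.* Take a compact set that avoids $\pm i$ and overlaps the other two parts. Since $T'\ne0$ on it, there are $r_0,c_0>0$ such that $|T(z)-T(\zeta)|\ge c_0|z-\zeta|$ for $\zeta$ in the set and $|z-\zeta|\le r_0$. By Rouché's theorem, the equation has exactly one solution within $r_0$ of $\zeta$. This solution is holomorphic in $\zeta$ and equals $\zeta+O(\delta)$.

The last uniqueness statement shows that the definitions agree on the overlaps. Uniqueness also shows that $\chi$ is real on $\mathbb R$. Cauchy's estimate gives $\chi'=1+O(\delta)$ on $S_4$. Finally, for $|\zeta|\ge R$, logarithmic differentiation gives
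$$
\chi'(\zeta)=\frac{\beta T(\zeta)}{x_0+\beta T(\zeta)}\cdot\frac{\zeta+1/\zeta}{\chi+1/\chi+\psi'(\chi)}=1+O(\delta/|\zeta|).\qquad\square
$$

*Proof of Theorem 2.* Let $\gamma=g/\sqrt h$. Under (5) we have $|\gamma|(1+h)\le c$. If $c$ is small, the function $\psi(z)=\log G(\gamma z)$ satisfies the assumptions of Proposition 1 with $\delta=B|\gamma|$, and $\chi$ is an increasing bijection of $\mathbb R$. By (4),
$$
Y=h^{-1/2}\{x_0+\beta T(X)\},\qquad X=\chi^{-1}(\sqrt hZ).
$$
The density of $X$ is $e^{-V}$, where $V=\chi^2/(2h)-\log\chi'+\text{const}$. On $S_4$ we have $\chi\chi'=\zeta+O(\delta)$ and $\log\chi'=O(\delta)$. Cauchy's estimates give
$$
hV''=(\chi\chi')'-h(\log\chi')''=1+O\{\delta(1+h)\}\qquad\text{on }S_3.
$$
Since $\delta(1+h)\le Bc$, Condition 1 holds for small $c$, and Theorem 1 applies. By (3), the Lévy density of $T(X)$ is asymptotic to $\eta/(\pi x^2)$ at zero. Rescaling by $\beta/\sqrt h$ completes the proof. $\square$

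*Proof of Theorem 3.* We may assume that $h<1/32$, since otherwise the claim holds with $C=6$. Let $k=\lfloor1/(8h)\rfloor$ and $n=4k$, so that $nh\le1/2$ and $k\ge1/(16h)$. Since $|Y|\le2|Z|e^{hZ^2/2}$,
$$
E|Y|^n\le2^n(1-nh)^{-(n+1)/2}E|Z|^n\le(4\sqrt n)^n.
$$
Let $Y'$ be an independent copy of $Y$, and let $\kappa_j$ denote the cumulants of $Y$. Up to order $n$, the odd cumulants of $Y-Y'$ vanish. Its even cumulants $2\kappa_j$ are nonnegative, by infinite divisibility. In the moment–cumulant formula we may therefore keep only the partitions into blocks of size four:
$$
(2^{16}k^2)^k=(8\sqrt n)^n\ge E(Y-Y')^n\ge\frac{(4k)!}{k!\,24^k}(2\kappa_4)^k\ge\Big(\frac{k^3\kappa_4}{12}\Big)^k.
$$
Hence $\kappa_4\le Ch$.

For each $j$, write $Y-\kappa_1$ as a sum of $j$ independent copies of a centred variable $\xi_j$. By the Cauchy–Schwarz inequality,
$$
jE|\xi_j|^3\le\kappa_2^{1/2}(\kappa_4+3\kappa_2^2/j)^{1/2}.
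$$
Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Apply the Berry–Esseen inequality at the point $0$, where $P(Y\le0)=1/2$, and let $j\to\infty$. This gives
$$
|1/2-\Phi(-\kappa_1/\kappa_2^{1/2})|\le\kappa_4^{1/2}/\kappa_2.
$$
A mean differs from a median by at most one standard deviation, so the left side is at least $\phi(1)|\kappa_1|/\kappa_2^{1/2}$. Also $\kappa_2\ge(1-\lambda)^2P(Z\ge1)/2$, because $Y\ge1-\lambda$ when $Z\ge1$ and $Y\le0$ when $Z\le0$. Thus $|\kappa_1|\le C(\lambda)\sqrt h$.

On the other hand, $\tanh$ is increasing and concave on $[0,\infty)$, so
$$
|\kappa_1|=\lambda E\{|Z|\tanh(|gZ|/2)\,e^{hZ^2/2}\}\ge\lambda\min(|g|,1)\,E\{|Z|\tanh(|Z|/2)\}.
$$
The two bounds on $|\kappa_1|$ prove the theorem. $\square$
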